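# The Worst-Case Resolution of Kernel-Based Evaluation for Long Biological Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel discrepancies such as the Augmented Conditional Maximum Mean Discrepancy (ACMMD) are intended as absolute measures of fit for sequence models. We ask how small they can be for a model that generates the wrong family of sequences, where families are defined by alignment.

For every fixed alphabet and every sufficiently large length $L$, we construct one data distribution and one model that defeat all sequence kernels at once. The true sequences for each input have identity $1-o(1)$ with each other, while their identity with the generated sequences is asymptotically at most that of random strings. Yet the ACMMD and its reliability variant are at most $\exp(-L^{1/(20\log\log L)})$ for every tensor product of kernels bounded by one.

Conversely, the exponentiated Hamming kernel with bandwidth $L$ gives an MMD of at least $\exp(-L^{O(\log\log\log L/\log\log L)})$ to any two families separated by a fixed gap in identity. The exponent of $L$ for the best kernel is thus determined up to a factor $O(\log\log\log L)$. The lower-bound construction also shows that constant-factor approximation of edit distance needs $L^{\Omega(1/\log\log L)}$ bits of randomized communication. The kernel bounds are worst-case and asymptotic, and concern the value of the discrepancy rather than the power of bootstrap tests.

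## 1 Introduction

A protein design model takes a backbone and proposes sequences that should fold to it. Before testing its proposals in the laboratory, one would like to know how far the model is from the truth. Glaser et al. (2024) introduced the ACMMD for this purpose, along with a variant for reliability, ACMMD–Rel. With universal kernels, these vanish only for accurate and for reliable models, respectively. Their values were used to select a sampling temperature and to compare the fit across protein families.

These uses need more than universality: a small value should exclude large errors. The most basic error is to generate sequences that are not homologous to the true ones. Homology is assessed by alignment, which allows insertions and deletions, and both alignment kernels and learned embeddings aim to capture it. This raises a quantitative question. *With the best possible kernel, how small must the discrepancy be to rule out a model that generates the wrong family?*

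If sequences are compared position by position, a threshold independent of the length $L$ suffices. We show that with insertions and deletions the threshold decays faster than $\exp(-(\log L)^K)$ for every $K$, whichever kernel is used, and we nearly determine its rate.

**Contributions** The following results hold for a fixed alphabet and sufficiently large $L$.

1. We construct a model that always generates the wrong family, but has ACMMD and ACMMD–Rel at most $\exp(-L^{1/(20\log\log L)})$ for all tensor products of kernels bounded by one (Theorem 3.1 and Corollary 3.2). The kernels may be chosen with full knowledge of the model and the data distribution.
2. We show that the kernel $e^{-d_H/L}$, which performs no alignment, attains this worst-case rate up to a factor $O(\log\log\log L)$ in the exponent of $L$ (Theorems 2.2 and 4.1). The proof estimates the alignment score against a known reference from $L^{O(\log\log\log L/\log\log L)}$ letters.
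3. We determine, to the same precision, the randomized communication complexity of deciding between two fixed identity levels above that of random strings (Corollary 4.3). The best published lower bound we know for constant-factor approximation of edit distance is $\Omega(\log L/\log\log L)$. Ours is $2^{\Omega(\log L/\log\log L)}$.

## 2 Problem Setting

Fix an alphabet $\mathcal A$ of size $q\ge2$. Logarithms are natural. The *identity* of $y,z\in\mathcal A^L$ is
$$\operatorname{sim}(y,z)=\operatorname{LCS}(y,z)/L,$$
where LCS is the length of a longest common subsequence. The expected identity of two independent uniform strings tends to a constant $\gamma_q<1$ (Chvátal & Sankoff, 1975). This is the background level for unrelated sequences.

A kernel is a positive semidefinite function $k$ on $\mathcal A^L\times\mathcal A^L$. Any kernel on sequences of arbitrary length restricts to one. We write $\mathcal H_k$ for its reproducing kernel Hilbert space and set
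$$\mu_P=\mathbb E_{P}\,k(Y,\cdot),\qquad \operatorname{MMD}_k(P,Q)=\|\mu_P-\mu_Q\|,\qquad \operatorname{Var}_k(P)=\mathbb E_P\|k(Y,\cdot)-\mu_P\|^2$$
(Gretton et al., 2012). If $k$ is bounded by one, then $\operatorname{Var}_k(P)\le1$.

Let $X$ be an input, $\mathbb P_{|x}$ the true conditional law of $Y$, and $Q_{|x}$ the model. For a tensor product kernel $k_{\mathcal X}\otimes k$,
$$\operatorname{ACMMD}(\mathbb P_|,Q_|)=\big\|\,\mathbb E\big[k_{\mathcal X}(X,\cdot)\otimes(\mu_{\mathbb P_{|X}}-\mu_{Q_{|X}})\big]\big\|.\tag{1}$$
By the tower property, ACMMD–Rel is given by the same formula with $k_{\mathcal X}(X,\cdot)$ replaced by $k_{\mathcal P(\mathcal Y)}(Q_{|X},\cdot)$, where $k_{\mathcal P(\mathcal Y)}$ is a kernel on distributions.

**Definition 2.1 (Separation and resolution).** Two distributions $P,Q$ on $\mathcal A^L$ are *$(\alpha,\beta)$-separated* if:

- any two sequences in the support of $P$ have identity at least $\alpha$, and likewise for $Q$;
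- any sequence in the support of $P$ and any sequence in the support of $Q$ have identity at most $\beta$.

The *resolution* $\operatorname{res}_{\alpha,\beta}(k)$ is the infimum of $\operatorname{MMD}_k(P,Q)$ over such pairs.

An MMD below the resolution excludes a separated pair, and no larger threshold does. Let $d_H$ be the Hamming distance, and define
$$k_H(y,y')=e^{-d_H(y,y')/L},\qquad D_-=L^{1/(20\log\log L)},\qquad D_+=L^{C_0\log\log\log L/\log\log L},$$
where $C_0$ is a sufficiently large absolute constant.

**Theorem 2.2 (Resolution of the best kernel).** *Fix $q\ge2$ and $\gamma_q<\beta<\alpha<1$. For all sufficiently large $L$,*
$$e^{-D_+}\ \le\ \operatorname{res}_{\alpha,\beta}(k_H)\ \le\ \sup_{k}\operatorname{res}_{\alpha,\beta}(k)\ \le\ e^{-D_-},$$
*where the supremum is over all kernels on $\mathcal A^L$ bounded by one.*

Section 3 gives the last inequality, and Section 4 the first.

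## 3 A Wrong Model that Scores Well under Every Kernel

The upper bound on the resolution comes from a single instance, which does not depend on the kernel.

**Theorem 3.1.** *Fix $q\ge2$. For all sufficiently large $L$, there are a random input $X$ with finitely many values and conditional laws $\mathbb P_|,Q_|$ on $\mathcal A^L$ such that:*

1. *for every $x$, the pair $(\mathbb P_{|x},Q_{|x})$ is $(1-\delta_L,\gamma_q+\delta_L)$-separated, with $\delta_L=O(\log\log L/\log L)$;*
2. *for every kernel $k$ on $\mathcal A^L$,*
$$\mathbb E\,\operatorname{MMD}_k^2(\mathbb P_{|X},Q_{|X})\ \le\ e^{-2D_-}\;\mathbb E\,\operatorname{Var}_k(\mathbb P_{|X}).\tag{2}$$

The proof is in Appendix A. We index sequences by a finite vector space. Translations in a large subspace need few insertions and deletions, while one further translation destroys every good alignment. A Fourier character that ignores the subspace but detects this translation must involve many coordinates. A small rate of substitutions then erases it.

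**Consequences for evaluation** Inequality (2) is unchanged by rescaling $k$, so it constrains the ranking of models as well as their scores.

**Corollary 3.2.** *For the instance of Theorem 3.1:*

*(a) ACMMD and ACMMD–Rel are at most $e^{-D_-}$ for every tensor product of kernels bounded by one.*

*(b) For every kernel $k$ there is an input $x$ such that, for all $N\le e^{2D_-}$,*
$$\operatorname{MMD}_k^2(\mathbb P_{|x},Q_{|x})\ \le\ e^{-2D_-}\operatorname{Var}_k(\mathbb P_{|x})\ \le\ \mathbb E\,\operatorname{MMD}_k^2(\mathbb P_{|x},\widehat P_N),$$
*where $\widehat P_N$ is the empirical law of $N$ independent draws from $\mathbb P_{|x}$.*

*Proof.* For (a), move the norm inside the expectation in (1), then apply Jensen's inequality and (2). The first inequality in (b) holds for some $x$ by averaging. The last expression equals $\operatorname{Var}_k(\mathbb P_{|x})/N$. ∎

Part (b) proves the last inequality of Theorem 2.2. It also shows that a model producing only unrelated sequences can score at least as well as a superpolynomially large library of true family members. The model is also unreliable: the observed sequence never lies in the support of its prediction.

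**A second model draw avoids the obstruction** The theorem concerns sequence features that do not depend on the input. Let $\tilde Y,\tilde Y'$ be independent draws from $Q_{|X}$, and put
$$a=\operatorname{sim}(\tilde Y,\tilde Y')-\operatorname{sim}(Y,\tilde Y').$$
Then $\mathbb Ea=0$ for a correct model, whereas $a\ge\alpha-\beta$ almost surely when every input is $(\alpha,\beta)$-separated. Adding $a_ia_j$ to each summand of the ACMMD U-statistic estimates $\operatorname{ACMMD}^2+(\mathbb Ea)^2$ without bias. Thus the error in Theorem 3.1 is visible from three sequences, although every sequence kernel gives it a tiny MMD.

## 4 Resolving Families with the Hamming Kernel

We now show that the function space of $k_H$ contains approximations to alignment scores with controlled norm. For a substitution table $w:\mathcal A^2\to[0,1]$, let
$$\operatorname{sim}_w(y,z)=\frac1L\max_{i_1<\dots<i_r,\ j_1<\dots<j_r}\ \sum_{t=1}^r w(y_{i_t},z_{j_t}),$$
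where $r$ is arbitrary. This includes identity. After an affine rescaling, it also includes global alignment with a linear gap penalty.

**Theorem 4.1.** *Fix $q\ge2$. For all sufficiently large $L$, every $w$ and every $z\in\mathcal A^L$, there is $f_z\in\mathcal H_{k_H}$ with*
$$\max_{y\in\mathcal A^L}|f_z(y)-\operatorname{sim}_w(y,z)|\le3(\log L)^{-1/25},\qquad\|f_z\|\le e^{D_+/2}.$$

Given a separated pair $(P,Q)$, choose $z$ in the support of $P$. Then
$$\alpha-\beta-6(\log L)^{-1/25}\le\mathbb E_Pf_z-\mathbb E_Qf_z\le e^{D_+/2}\operatorname{MMD}_{k_H}(P,Q).$$
This completes the proof of Theorem 2.2.

For conditional models, the test function $u\otimes f_z$ gives a corresponding bound. With the kernel $k_{\mathcal X}\otimes k_H$, where $k_{\mathcal X}$ is bounded, every $u\in\mathcal H_{k_{\mathcal X}}$ satisfies
$$\big|\mathbb E\,u(X)\big(\operatorname{sim}_w(Y,z)-\operatorname{sim}_w(\tilde Y,z)\big)\big|\le6(\log L)^{-1/25}\,\mathbb E|u(X)|+e^{D_+/2}\|u\|\operatorname{ACMMD}.$$

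**Estimating alignment scores from few sites** Theorem 4.1 follows from a sampling result, proved in Appendix B.

**Proposition 4.2.** *For all sufficiently large $L$, and every $w$ and $z$, there is a randomized estimator $\widehat s(y)\in[0,1]$ that reads at most $\sqrt{D_+}$ positions of $y$, chosen independently of $y$, and satisfies*
$$\mathbb E|\widehat s(y)-\operatorname{sim}_w(y,z)|\le3(\log L)^{-1/25}\qquad\text{for every }y\in\mathcal A^L.$$

Subsampling the usual dynamic program is difficult, because a maximum over many alignments overfits the sample. We instead refine the program in passes. Earlier passes choose a distribution over alignments, and the current pass only evaluates that distribution, which is an average. An optimal alignment is nearly straight at most scales, and this keeps the number of passes small.

**Communication** The two bounds extend beyond kernels.

**Corollary 4.3.** *Fix $q\ge2$ and $\gamma_q<\beta<\alpha<1$. Two parties hold $y,z\in\mathcal A^L$ and must distinguish $\operatorname{sim}(y,z)\ge\alpha$ from $\operatorname{sim}(y,z)\le\beta$, with public randomness and error at most $1/3$. For all sufficiently large $L$, they need at least $D_-$ bits, with any number of rounds. A single message of at most $D_+$ bits suffices.*

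The edit distance lies between $L(1-\operatorname{sim})$ and $2L(1-\operatorname{sim})$. Taking $\alpha$ close to one therefore gives the lower bound for every constant approximation factor. Theorem 4.1 and Corollary 4.3 are proved in Appendix C.

## 5 Related Work

**Kernels for biological sequences** Saigo et al. (2004) built kernels by summing over local alignments, and noted their diagonal dominance. Cortes et al. (2004) showed that edit distance is not negative definite. Amin et al. (2023) gave conditions under which sequence kernels distinguish all distributions, and Glaser et al. (2024) used such kernels for conditional evaluation. These guarantees make the discrepancy nonzero. Our results bound its size in terms of the length.

**Lower bounds for edit distance** Khot & Naor (2006) and Krauthgamer & Rabani (2006) combined shifts, substitution noise and Fourier analysis to bound embeddings into $\ell_1$. Recent work (OpenAI, 2026a,b) shows that the distortion is $\exp(\Theta(\sqrt{\log L\log\log L}))$, matching Ostrovsky & Rabani (2007). Distortion compares all distance scales together, and these statements do not give the MMD at fixed identity levels. The earlier communication bound is due to Andoni & Krauthgamer (2010) and Andoni et al. (2010a). Linial & Shraibman (2009) established the general link between margins and communication discrepancy.

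The closest predecessor of Theorem 3.1 is Andoni et al. (2010b). They used recursive random shifts to prove a $2^{\Omega(\log L/\log\log L)}$ bound on the number of letters one must read when the other string is known. We obtain a bound of this order for arbitrary feature maps and protocols. The scheme of iterating shifts along a tree comes from that paper and the OpenAI preprints. Our version uses the two-share scheme of Shamir (1979) at each node and loses only an additive amount of separation per level.

**Sampling alignments** Andoni et al. (2010b) obtained a polylogarithmic approximation from $L^\varepsilon$ letters at linear distances. They asked whether the exponent could be reduced to order $\log\log\log L/\log\log L$. Proposition 4.2 reaches that order, with an unoptimized constant, for additive error $o(L)$.

The near-straightness of alignments at most scales is due to Mao & Rubinstein (2026). We also use the optimistic exponential weights of Steinhardt & Liang (2014) and multilevel Monte Carlo (Giles, 2008). We recall the idea of online learning across refinement passes from a 2026 OpenAI preprint on almost-linear-time approximation of edit distance. We have not been able to consult it, and use none of its results.

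## 6 Discussion

For long sequences, no choice of sequence kernel makes a moderately small ACMMD a worst-case certificate of homology. Alignment kernels and learned embeddings can improve on the Hamming kernel by at most a factor $O(\log\log\log L)$ in the exponent of $L$. We have not determined whether that factor is needed.

There are two further limitations. First, the hard families are artificial, and the constants require lengths far beyond those of proteins. On natural families, a well-chosen kernel may do much better than $k_H$. Our theorem shows that any length-independent guarantee must use properties of those families beyond their identity levels.

Second, a tiny discrepancy need not imply a weak test. The kernel $(1-t)\mathbf 1\{y=y'\}+t\operatorname{sim}(y,y')$ is positive definite for $t=q^{-L}/2$. On samples without repeated sequences, a bootstrap test with this kernel behaves exactly like one based on $\operatorname{sim}$. Our bounds apply to reporting, thresholding and ranking by the value of the discrepancy.

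# Supplementary Material

Auxiliary notation is local to each appendix, and $L$ is always sufficiently large.

## A Proof of Theorem 3.1

Let $h$ be the largest integer with $(2h^2)^{6h}\le L$. Then
$$h=(1+o(1))\frac{\log L}{12\log\log L}.$$
Choose a prime $p$ with $h^2<p\le2h^2$. Set $n=p-1$, $T=p^2$ and $\Lambda_j=(nT)^j$. Note that $\Lambda:=\Lambda_h\le\sqrt L$.

### A.1 Words over a large alphabet

Let $G_j$ be the vector space of functions $(\mathbb F_p^*)^j\to\mathbb F_p$, with $G_0=\mathbb F_p$. We identify scalars with constant functions. For $g\in G_j$ and $i\in\mathbb F_p^*$, write $g_i=g(i,\cdot)\in G_{j-1}$.

We define a word $W_j(g)$ of length $\Lambda_j$ recursively. The word $W_0(g)$ is the single letter $g$. For $j\ge1$, concatenate the *pieces*
$$W_{j-1}(g_i+ti),\qquad 0\le t<T,\quad 1\le i\le n,$$
in lexicographic order of $(t,i)$, and attach the tag $i$ to every letter of piece $(t,i)$.

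Explicitly, position $(t_1,i_1,\dots,t_j,i_j)$ holds the letter
$$\Big(i_1,\dots,i_j,\ g(i_1,\dots,i_j)+\sum_r t_ri_r\Big).$$
In particular, changing a fraction of the values of $g$ changes the same fraction of the letters.

Define subspaces $S_j\subseteq G_j$ by $S_0=\{0\}$ and
$$S_j=\{s:\ \text{for some }u\in\mathbb F_p,\ \ s_i-ui\in S_{j-1}\text{ for all }i\in\mathbb F_p^*\}.$$

**Lemma A.1.** *For all $g\in G_h$, $s\in S_h$ and $a\in\mathbb F_p^*$,*
$$\operatorname{LCS}(W_h(g),W_h(g+s))\ge(1-1/h)\Lambda,\qquad \operatorname{LCS}(W_h(g),W_h(g+s+a))\le4\Lambda/h.$$

*Proof.* Both bounds follow by induction on the depth $j$. Write $s_i=ui+s_i'$, with $0\le u<p$ and $s'_i\in S_{j-1}$.

For the first bound, align piece $(t,i)$ of $W_j(g+s)$ with piece $(t+u,i)$ of $W_j(g)$ whenever $t+u<T$. Their arguments differ by $s_i'$. By induction, the matched fraction is at least $(1-p/T)^j$. At depth $h$, this is at least $1-h/p\ge1-1/h$.

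For the second bound, let $\epsilon_j\Lambda_j$ be the largest LCS at depth $j$ over all $g,s$ and $a\ne0$. We have $\epsilon_0=0$. Fix a common subsequence at depth $j\ge1$. Matches occur only between pieces with the same tag. List, in order, the triples $(t,t',i)$ for which piece $(t,i)$ of the first word has a match with piece $(t',i)$ of the second.

Along the list, $(t,i)$ and $t'$ are both nondecreasing, and at least one increases at each step. There are therefore at most $nT+T$ triples. Similarly, at most $2T$ distinct pairs $(t,t')$ occur.

The arguments of the two pieces in a triple differ by
$$s_i'+\big(a+(u+t'-t)i\big).$$
Since $a\ne0$, the scalar in parentheses vanishes for at most one $i$ for each pair $(t,t')$. Such a triple contributes at most $\Lambda_{j-1}$ matches. Every other triple contributes at most $\epsilon_{j-1}\Lambda_{j-1}$. Hence
$$\epsilon_j\le(1+1/n)\epsilon_{j-1}+2/n.$$
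As $n\ge h^2$, we obtain $\epsilon_h\le2\big((1+1/n)^h-1\big)\le4/h$. ∎

Write $\langle\chi,g\rangle=\sum_v\chi(v)g(v)\in\mathbb F_p$.

**Lemma A.2.** *If $\chi\in G_j$ is orthogonal to $S_j$ and $\langle\chi,1\rangle\ne0$, then $\chi$ has at least $2^j$ nonzero values.*

*Proof.* The case $j=0$ is immediate. For $j\ge1$, put $a_i=\langle\chi_i,1\rangle$. The function $(i,\cdot)\mapsto i$ belongs to $S_j$, so $\sum_i ia_i=0$, whereas $\sum_ia_i\ne0$. Every $i$ is nonzero, so at least two of the $a_i$ are nonzero.

The space $S_j$ also contains every function with one slice in $S_{j-1}$ and all other slices zero. Each $\chi_i$ is therefore orthogonal to $S_{j-1}$. Apply the induction hypothesis to two slices with $a_i\ne0$. ∎

### A.2 Encoding in the alphabet $\mathcal A$

Let $\Sigma=(\mathbb F_p^*)^h\times\mathbb F_p$ and $m=\lfloor L/\Lambda\rfloor\ge\lfloor\sqrt L\rfloor$.

**Lemma A.3.** *There is a code $c:\Sigma\to\mathcal A^m$, extended to words by concatenation, such that for all $W,W'\in\Sigma^\Lambda$,*
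$$m\operatorname{LCS}(W,W')\le\operatorname{LCS}(c(W),c(W'))\le\gamma_q\Lambda m+2\Lambda m^{2/3}+2m\operatorname{LCS}(W,W').$$

*Proof.* The first inequality holds for every code.

Let $E(a,b)$ be the expected LCS of independent uniform strings of lengths $a$ and $b$. Superadditivity and Fekete's lemma give
$$2E(a,b)=E(a,b)+E(b,a)\le E(a+b,a+b)\le\gamma_q(a+b).$$
Choose the codewords independently and uniformly. Changing one letter changes an LCS by at most one. By the bounded differences inequality, given substrings $v,v'$ of the codewords of two different letters satisfy
$$\operatorname{LCS}(v,v')\le\gamma_q(|v|+|v'|)/2+m^{2/3}\tag{3}$$
except with probability $e^{-m^{1/3}}$. There are at most $|\Sigma|^2m^4\le L^6$ such pairs of nonempty substrings. Some code therefore satisfies (3) for all of them.

Fix a common subsequence of $c(W)$ and $c(W')$. Group its matches by the pair $(r,r')$ of codeword slots that they join. These pairs form a monotone chain of length at most $2\Lambda$, and different groups span disjoint substrings in each word. By (3), the groups with $W_r\ne W'_{r'}$ contribute at most $\gamma_q\Lambda m+2\Lambda m^{2/3}$ matches.

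View the remaining pairs as edges of a bipartite graph on the slots. A maximal matching in this graph is strictly monotone, so it has at most $\operatorname{LCS}(W,W')$ edges. Its endpoints meet every edge, and each slot carries at most $m$ matches. The remaining groups thus contribute at most $2m\operatorname{LCS}(W,W')$. ∎

### A.3 The data distribution and the model

For $g\in G_h$, let $y(g)\in\mathcal A^L$ be $c(W_h(g))$ followed by $L-m\Lambda<\Lambda$ fixed letters. Let $\xi=s+e$, where $s$ and $e$ are independent and:

- $s$ is uniform on $S_h$;
- $e$ has independent uniform values on a uniformly random set of $\lceil n^h/h\rceil$ coordinates, and is zero elsewhere.

Take $X$ uniform on $G_h$, and define
$$\mathbb P_{|g}=\operatorname{Law}\big(y(g+\xi)\big),\qquad Q_{|g}=\operatorname{Law}\big(y(g+1+\xi)\big).$$

**Separation** Adding $e$ changes at most $2\Lambda/h$ letters of $W_h$. By Lemma A.1, before encoding, two words from the same family have LCS at least $(1-5/h)\Lambda$. Two words from different families have LCS at most $8\Lambda/h$.

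After encoding and padding, Lemma A.3 gives identity at least $1-5/h-L^{-1/2}$ within a family, and at most
$$\gamma_q+2m^{-1/3}+16/h+2L^{-1/2}$$
between families. This proves part 1 with $\delta_L=17/h$.

**The kernel bound** Let $\omega$ be a primitive complex $p$-th root of unity, and put $\nu(\chi)=\mathbb E\,\omega^{\langle\chi,\xi\rangle}$. This is zero unless $\chi$ is orthogonal to $S_h$. In that case it equals the probability that the random coordinate set misses the support of $\chi$, which is at most $(1-1/h)^{|\operatorname{supp}\chi|}$. By Lemma A.2,
$$\langle\chi,1\rangle\ne0\quad\Longrightarrow\quad|\nu(\chi)|\le\lambda:=\exp(-2^h/h).\tag{4}$$

Given any kernel $k$, expand its feature map in the complexification of $\mathcal H_k$:
$$k(y(g),\cdot)=\sum_{\chi\in G_h}\widehat f(\chi)\,\omega^{\langle\chi,g\rangle}.$$
The function $g\mapsto\mu_{\mathbb P_{|g}}$ has coefficients $\nu(\chi)\widehat f(\chi)$, and $Q_{|g}=\mathbb P_{|g+1}$. Parseval's identity gives
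$$\mathbb E\operatorname{MMD}_k^2(\mathbb P_{|X},Q_{|X})=\sum_\chi|1-\omega^{\langle\chi,1\rangle}|^2\,|\nu(\chi)|^2\,\|\widehat f(\chi)\|^2,$$
$$\mathbb E\operatorname{Var}_k(\mathbb P_{|X})=\sum_\chi\big(1-|\nu(\chi)|^2\big)\|\widehat f(\chi)\|^2.$$
By (4), each term of the first sum is at most $4\lambda^2/(1-\lambda^2)$ times the corresponding term of the second. Since $(\log2)/12>1/20$, we have $2^h/h\ge2D_-$ for large $L$. The factor is then at most $e^{-2D_-}$, which proves part 2. ∎

## B Proof of Proposition 4.2

Set
$$b=\lceil(\log L)^{1/25}\rceil,\qquad h=\lceil\log L/\log b\rceil,\qquad R=\lceil h/\log b\rceil,\qquad\theta=b^{-7},\qquad\eta=b^4.$$
For large $L$, we have $b^{24}\le h\le b^{25}$. Pad both strings to length $n=b^h<bL$ with a blank letter that scores zero against every letter. All constants in this appendix are absolute.

We first define a deterministic approximation to the alignment score, and then estimate it by sampling.

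### B.1 A learning lemma

Let $\Pi_0$ be a nonempty finite set. Suppose that
$$0=U^0_\pi\le U^1_\pi\le\dots\le U^R_\pi\le1,\qquad|U^r_\pi-U^r_{\pi'}|\le4\theta\tag{5}$$
for all $\pi,\pi'\in\Pi_0$ and all $r$. Fix $\pi_0\in\Pi_0$, and put $g^r_\pi=U^r_\pi-U^r_{\pi_0}$ and $\Delta^r_\pi=g^r_\pi-g^{r-1}_\pi$. For $1\le r\le R$, define the probability vector
$$p^r_\pi\ \propto\ \exp\Big(\eta g^{r-1}_\pi+\sum_{t=1}^{r-1}\big(\eta g^t_\pi-\eta^2(\Delta^t_\pi)^2\big)\Big).\tag{6}$$
It depends only on $U^0,\dots,U^{r-1}$.

**Lemma B.1.** *For every $\pi\in\Pi_0$,*
$$\sum_{r=1}^R\langle p^r,U^r\rangle\ \ge\ \sum_{r=1}^RU^r_\pi-\frac{\log|\Pi_0|}\eta-16\eta\theta.$$

*Proof.* Let $Z_r=\sum_\pi\exp\big(\sum_{t=1}^r(\eta g^t_\pi-\eta^2(\Delta_\pi^t)^2)\big)$, and let $Z_r'$ be the normalizing constant in (6). We have $|\eta\Delta^r_\pi|\le8\eta\theta\le1/2$. The inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ gives
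$$Z_r/Z'_r\le1+\eta\langle p^r,\Delta^r\rangle\le e^{\eta\langle p^r,\Delta^r\rangle}.$$
Jensen's inequality gives
$$Z_{r-1}/Z'_r=\langle p^r,e^{-\eta g^{r-1}}\rangle\ge e^{-\eta\langle p^r,g^{r-1}\rangle}.$$
Thus $\log(Z_r/Z_{r-1})\le\eta\langle p^r,g^r\rangle$. Sum over $r$ and keep only the term $\pi$ in $Z_R$ to obtain
$$\sum_rg^r_\pi-\eta\sum_r(\Delta^r_\pi)^2\le\frac{\log|\Pi_0|}\eta+\sum_r\langle p^r,g^r\rangle.$$
Monotonicity in (5) gives $\sum_r|\Delta_\pi^r|\le2$, so $\sum_r(\Delta^r_\pi)^2\le16\theta$. Adding $\sum_rU^r_{\pi_0}$ to both sides finishes the proof. ∎

### B.2 A dynamic program in passes

Split $y$ recursively into $b$ equal blocks. A node $v$ of height $j$ covers a block of length $\ell_j=b^j$. If $j\ge1$, its children are $v_1,\dots,v_b$.

An interval $I=(s,t]$ is specified by integers $0\le s\le t\le n$. Put $d(I,I')=|s-s'|+|t-t'|$. Let $F_v(I)\in[0,1]$ be the best alignment score of the block of $v$ against $z_I$, divided by $\ell_j$.

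Deleting one reference letter loses at most one unit of score, and alignments can be concatenated. Therefore
$$|F_v(I)-F_v(I')|\le\frac{d(I,I')}{\ell_j},\qquad F_v(I)\ge\frac1b\sum_{i=1}^bF_{v_i}(I_i)\tag{7}$$
whenever $I_1,\dots,I_b$ are consecutive intervals partitioning $I$.

At height $j\ge1$, the *grid* consists of the multiples of $\lceil\ell_j/h^2\rceil$. Rounding an integer down to the grid moves it by at most $\ell_j/h^2$. A *grid interval* $J=(s,t]$ has both endpoints on the grid and length at most $2b^2\ell_j$.

Let $\Pi(J)$ be the set of cuts $\pi=(s=t_0\le\dots\le t_b=t)$ at grid points. Then
$$\log|\Pi(J)|\le b\log(2b^2h^2+1)=O(b\log b).$$
Call a cut *straight* if $|t_i-s-i(t-s)/b|\le\theta\ell_{j-1}$ for all $i$. Let $\Pi_0(J)$ be the set of straight cuts. These sets do not depend on $y$.

We define tables $V_v^r(I)$ for $0\le r\le R$. Set $V_v^0=0$ at all nodes, and $V_v^r=F_v$ at the leaves for $r\ge1$. At an internal node, put
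$$U_\pi^r=\frac1b\sum_{i=1}^bV^r_{v_i}\big((t_{i-1},t_i]\big),$$
and for $r\ge1$ define
$$W_v^r(J)=\max\Big\{\max_{\pi\in\Pi(J)}U_\pi^{r-1},\ \sum_{\pi\in\Pi_0(J)}p_\pi^rU_\pi^r\Big\},\tag{8}$$
$$V_v^r(I)=\max\Big\{0,\ \max_J\big(W_v^r(J)-d(I,J)/\ell_j\big)\Big\}.\tag{9}$$
Here $p^r$ is given by (6) on $\Pi_0(J)$, an empty sum is zero, and $J$ ranges over grid intervals.

Three properties follow by induction on the height.

- We have $0\le V_v^r\le F_v$, by (7).
- Each $V_v^r$ is $(1/\ell_j)$-Lipschitz for $d$, by (9), or by (7) at the leaves.
- The tables are nondecreasing in $r$. Indeed, for $r\ge2$, we have $W_v^{r-1}(J)\le\max_\pi U_\pi^{r-1}\le W_v^r(J)$.

Corresponding intervals of two straight cuts are at distance at most $4\theta\ell_{j-1}$. Hence (5) holds on $\Pi_0(J)$. The loss term in Lemma B.1 is then at most a number $\rho=O(b^{-3}\log b)$.

**Lemma B.2.** *At the root, $0\le F((0,n])-V^R((0,n])\le2b^{-2}$.*

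*Proof.* Fix an optimal alignment. Put $\varphi(0)=0$ and $\varphi(n)=n$. For $0<i<n$, let $\varphi(i)$ be the last reference position matched to one of $y_1,\dots,y_i$, or zero if there is none.

To a node $v$ of height $j$ covering $(a,a']$, assign the interval $I_v=(\varphi(a),\varphi(a')]$ and the *slope* $\sigma_v=|I_v|/\ell_j$. The average of $F_v(I_v)$ over the leaves is at least $F((0,n])$.

Follow a uniformly random path down from the root. The slopes form a nonnegative martingale starting at one. Stop at the first node whose slope exceeds $b^2$, or at a leaf. By the maximal inequality, the probability of stopping before a leaf is at most $b^{-2}$. The stopped martingale has mean one and is bounded by $b^3$. Its conditional variances therefore have expected sum at most $b^3$.

Call $v$ *curved* if some child has $|\sigma_{v_i}-\sigma_v|>\theta/(2b)$. At such a node, the conditional variance is at least $\theta^2/(4b^3)=b^{-17}/4$. The expected number of curved nodes before stopping is thus at most $4b^{20}$.

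Consider an internal node with $\sigma_v\le b^2$. Round the endpoints of its children's intervals down to its grid. This gives a grid interval $J$ and a cut $\pi\in\Pi(J)$.

Suppose that $v$ is not curved. Before rounding, the endpoints deviate from equal spacing by at most $\theta\ell_{j-1}/2$. Rounding adds at most $\ell_j/h^2\le\theta\ell_{j-1}/2$, so $\pi$ is straight.

Let a bar denote the average over $r=1,\dots,R$. The first term of (8) always gives $\overline W_v(J)\ge\overline U_\pi-1/R$. If $\pi$ is straight, the second term and Lemma B.1 give $\overline W_v(J)\ge\overline U_\pi-\rho/R$. Rounding costs at most $2/h^2$ in (9), and at most $2b/h^2$ at the children. Consequently,
$$\overline V_v(I_v)\ \ge\ \frac1b\sum_i\overline V_{v_i}(I_{v_i})-\frac{4b}{h^2}-\frac{\rho+\mathbf 1\{v\text{ is curved}\}}R.$$
Sum this along the stopped path and take expectations. Since $V^R\ge\overline V$,
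$$V^R((0,n])\ \ge\ F((0,n])-b^{-2}-\frac{4b}h-\frac{h\rho}R-\frac{4b^{20}}R.$$
The last three terms are $o(b^{-2})$, because $h\ge b^{24}$ and $R\ge h/\log b$. ∎

### B.3 Estimating the tables

Let $m=\lceil\log(9h^4)\rceil=O(\log b)$, and write $\|\cdot\|_m$ for the $L^m$ norm over the estimator's randomness.

Say that a family $\mathcal F$ of $[0,1]$-valued functions of $y$ has *cost $A$* if the following holds for every $\epsilon\in(0,1]$. By reading one random set of at most $A\epsilon^{-3}$ positions, chosen independently of $y$, one can produce estimates $\widehat f\in[0,1]$ with
$$\|\widehat f(y)-f(y)\|_m\le\epsilon\qquad\text{for every }f\in\mathcal F\text{ and every }y.$$

**Lemma B.3.** *If $\mathcal F_1,\dots,\mathcal F_b$ each have cost $A$, then the family of all averages $b^{-1}\sum_if_i$ with $f_i\in\mathcal F_i$ has cost $O(mA)$.*

*Proof.* Let $K$ be the least integer with $2^{-K}\le\epsilon/2$. Write $\widehat f_i^{(l)}$ for an estimate at precision $2^{-l}$, with $\widehat f_i^{(0)}=0$. For a uniformly random $i$, put $Z_l=\widehat f_i^{(l)}-\widehat f_i^{(l-1)}$. Then $\|Z_l\|_m\le3\cdot2^{-l}$, and $\sum_{l=1}^K\mathbb EZ_l$ is within $2^{-K}$ of the required average.

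Estimate $\mathbb EZ_l$ by the mean of $N_l=\lceil Cm2^{5(K-l)/2}\rceil$ independent copies. By symmetrization, Khintchine's inequality and Minkowski's inequality, the $L^m$ error of this mean is at most $2\sqrt{m/N_l}\,\|Z_l\|_m$. For a large constant $C$, these errors sum to at most
$$6C^{-1/2}\,2^{-K}\sum_{l\le K}2^{-(K-l)/4}\le2^{-K}.$$
Add the means and clip the result to $[0,1]$. The same sampled indices and positions serve every member of the family. The number of positions read is at most
$$\sum_{l=1}^K2N_lA8^l=O\Big(mA8^K\sum_{l\le K}2^{-(K-l)/2}\Big)=O(mA\epsilon^{-3}).\qquad∎$$

**Lemma B.4.** *There is a constant $C$ such that, for every node $v$ of height $j$ and every $r\le R$, the family $\{V_v^t(I):t\le r,\ I\text{ an interval}\}$ has cost $(Cm+1)^jb^{Cr}$.*

*Proof.* The claim is immediate if $j=0$ or $r=0$. Otherwise, let $A$ be a cost for each child's tables through pass $r$, and let $A'$ be a cost through pass $r-1$. We estimate every $W_v^t(J)$ with $t\le r$ from two sets of samples.

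*Earlier passes.* At all $b$ children, estimate the tables through pass $r-1$ to precision $\epsilon'$. For fixed $J$, the first term in (8) and the weights $p^t$ involve at most $bR(2b^2h^2+1)^2=b^{O(1)}$ of these entries. Their largest error $\zeta$ therefore satisfies $\|\zeta\|_m\le b^{O(1)}\epsilon'$.

Substituting these estimates changes the first term of (8) by at most $\zeta$. Since all estimates lie in $[0,1]$, each exponent in (6) changes by $O(R\eta^2\zeta)$. The map from exponents to normalized weights is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, as its derivative in a direction $x$ has entries $p_\pi(x_\pi-\langle p,x\rangle)$. The estimated weights thus satisfy
$$\sum_\pi|\widehat p^t_\pi-p^t_\pi|\le b^{O(1)}\zeta.$$
Take $\epsilon'=\epsilon b^{-C'}$ with $C'$ large. The two errors then have total $L^m$ norm at most $\epsilon/6$. This step reads $b^{O(1)}A'\epsilon^{-3}$ positions.

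*Current pass.* By Lemma B.3, we can estimate all the $U_\pi^t$ with $t\le r$ to precision $\epsilon/6$ by reading $O(mA\epsilon^{-3})$ positions. We have
$$\Big|\sum_\pi\widehat p^t_\pi\widehat U^t_\pi-\sum_\pi p^t_\pi U^t_\pi\Big|\le\sum_\pi|\widehat p^t_\pi-p^t_\pi|+\sum_\pi p^t_\pi|\widehat U^t_\pi-U^t_\pi|.$$
For fixed $y$, the weights $p^t$ are deterministic. The last sum therefore has $L^m$ norm at most $\epsilon/6$, regardless of the number of cuts. Each $W_v^t(J)$ is now estimated to precision $\epsilon/3$.

*The final maximum.* In (9), only grid intervals with $d(I,J)\le\ell_j$ matter, and there are at most $9h^4$ of them. Taking the maximum over these multiplies the $L^m$ error by at most $(9h^4)^{1/m}\le e<3$.

The tables at $v$ thus have cost $CmA+b^CA'$ for an absolute constant $C$. The claim follows by induction. ∎

To finish, estimate $V^R((0,n])$ at the root to precision $b^{-2}$, multiply by $n/L<b$, and clip to $[0,1]$. Since $\operatorname{sim}_w(y,z)=(n/L)F((0,n])$, Lemma B.2 bounds the expected error by $3/b\le3(\log L)^{-1/25}$. The number of positions read is at most
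$$b^6(Cm+1)^hb^{CR}=\exp\big(O(h\log\log b)\big)=L^{O(\log\log\log L/\log\log L)}.$$
This is at most $\sqrt{D_+}$ when $C_0$ is large enough. ∎

## C Proofs of Theorem 4.1 and Corollary 4.3

**Proof of Theorem 4.1.** Put $a=e^{-1/L}$. Then
$$k_H(y,y')=\prod_{i=1}^L\big(a+(1-a)\mathbf 1\{y_i=y_i'\}\big)=\sum_{S\subseteq[L]}c_S\,\mathbf 1\{y_S=y'_S\},$$
where $c_S=a^{L-|S|}(1-a)^{|S|}\ge e^{-1}(2L)^{-|S|}$. Thus $k_H$ has a feature map with coordinates $\sqrt{c_S}\,\mathbf 1\{y_S=u\}$, indexed by $S$ and $u\in\mathcal A^S$. It follows that any $[0,1]$-valued function of $y_S$ has squared norm at most
$$q^{|S|}/c_S\le e(2qL)^{|S|}.$$

Let $f_z(y)=\mathbb E\,\widehat s(y)$, with $\widehat s$ from Proposition 4.2. The approximation bound follows from Jensen's inequality. For each value of its randomness, $\widehat s$ depends on at most $\sqrt{D_+}$ sites. By convexity of the norm,
$$\|f_z\|\le\sqrt e\,(2qL)^{\sqrt{D_+}/2}\le e^{D_+/2}$$
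for large $L$. ∎

The same feature map shows that $y\mapsto1-d_H(y,z)/L$ has squared norm at most $2e$. If identity is measured without gaps, the resolution of $k_H$ is therefore at least $(\alpha-\beta)/\sqrt{2e}$. This is the length-independent threshold mentioned in the introduction.

**Proof of Corollary 4.3.** For the upper bound, the first party sends the letters read by $\widehat s$. The second party compares $\widehat s$ with $(\alpha+\beta)/2$. By Markov's inequality, the error probability tends to zero.

For the lower bound, draw $X$ as in Theorem 3.1 and give the first party a sample from $\mathbb P_{|X}$. Give the second party a conditionally independent sample from either $\mathbb P_{|X}$ or $Q_{|X}$. A correct protocol's acceptance probabilities in these two cases differ by at least $1/3$. Fix its randomness so that this remains true.

If the protocol exchanges at most $c$ bits, its acceptance set is a disjoint union of at most $2^c$ rectangles $A\times B$. Apply (2) to the kernel $k(y,y')=\mathbf 1_B(y)\mathbf 1_B(y')$. Each rectangle contributes at most
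$$\big|\mathbb E\big[\mathbb P_{|X}(A)\big(\mathbb P_{|X}(B)-Q_{|X}(B)\big)\big]\big|\le\mathbb E\operatorname{MMD}_k(\mathbb P_{|X},Q_{|X})\le e^{-D_-}.$$
Hence $2^ce^{-D_-}\ge1/3$, and so $c\ge D_-$ for large $L$. ∎
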